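# A Short Proof that the EM Gradient Algorithm is Locally Equivalent to the EM Algorithm

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The EM gradient algorithm replaces the M-step of the EM algorithm by a single Newton step. This paper gives a short proof of Lange's theorem that the two algorithms converge locally at the same rate to an interior maximum with negative definite Hessian. As in the original theorem, the log-likelihood and the $Q$-function have continuous second derivatives in the parameter being optimized, and the Hessian of the $Q$-function is negative definite. After an affine change of parameters, both algorithms agree to first order with steepest ascent. Attraction, the exact worst case rate and local monotonicity all follow from this one estimate. Ostrowski's theorems, the implicit function theorem and mixed derivatives of the $Q$-function are not needed. For an upper compact log-likelihood with isolated stationary points, we also shorten the proof that the line search version of the algorithm, and every continuous generalized EM algorithm, converges to a stationary point.

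*Keywords*: CONVERGENCE; EM ALGORITHM; MAXIMUM LIKELIHOOD; NEWTON'S METHOD; STEEPEST ASCENT

## 1. INTRODUCTION

The EM algorithm turns one hard maximization into a sequence of easier ones (Dempster *et al.*, 1977). Let $L(\theta)$ be the log-likelihood of the observed data $Y$, let $f(X|\theta)$ be the density of the complete data $X$, and put

$$Q(\theta|\phi)=E[\ln f(X|\theta)\mid Y,\phi].$$

From the current point $\theta$, the algorithm moves to the point $F(\theta)$ maximizing $Q(\cdot|\theta)$. Jensen's inequality, applied to the conditional density of $X$ given $Y$, yields

$$L(\theta)-L(\phi)\geq Q(\theta|\phi)-Q(\phi|\phi), \tag{1}$$

so this move cannot lower the likelihood. For problems where $F(\theta)$ has no closed form, Lange (1995) proposed the EM gradient map

$$M(\theta)=\theta-\mathrm d^{20}Q(\theta|\theta)^{-1}\,\mathrm dL(\theta). \tag{2}$$

Here $\mathrm dL$ is the score, written as a column, and $\mathrm d^{10}Q$ and $\mathrm d^{20}Q$ denote the gradient and Hessian of $Q$ in its left argument. A superscript $*$ will denote a transpose.

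Lange's main theorem, his proposition 1 together with his equation (7), states that a local maximum with negative definite Hessian attracts $M$ at the rate of the EM algorithm. His proof draws on four outside results:

- a lemma of Ortega (1990) for differentiating $M$;
- the formula of Dempster *et al.* (1977) for the differential of $F$;
- the theory of relative eigenvalues;
- Ostrowski's theorem on points of attraction.

The textbook account in Lange (2013) has a similar plan. In recent work the implicitly defined map $F$ still calls for extra machinery or smoothness. Mallik (2026) and Wang (2026) differentiate it by the implicit function theorem. Douc and Le Corff (2023), who treat a wider class of algorithms and allow constraints, require $\mathrm d^{10}Q$ to be continuously differentiable in both arguments.

Our proof holds the right argument of $Q$ fixed and compares each step directly with the score. Concavity confines the EM step to a small ball, and within this ball the comparison takes one line. What remains is the analysis of steepest ascent, carried out once for both algorithms. Beyond inequality (1), we use only elementary analysis and the diagonalization of a symmetric matrix.

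The individual ideas have earlier sources. The closest is the observation of Jamshidian and Jennrich (1993) that the EM step is approximately a generalized gradient. Localizing an optimum by concavity is familiar from asymptotic statistics (Hjort and Pollard, 1993). The complete information norm is used for the EM algorithm by Wang (2026), among others, and the estimates for steepest ascent are classical (Polyak, 1987). The contribution here is to combine them into a short and complete proof under the original hypotheses.

Section 2 gives two illustrations, on which the proofs do not depend. Section 3 proves the main theorem in propositions 1 and 2 and then treats monotonicity and degenerate maxima. Section 4 proves Lange's global convergence theorem.

## 2. EXAMPLES

### 2.1. *Dirichlet Distribution*

At a maximum $\theta^\infty$, the common rate will be the largest eigenvalue of $I-B^{-1}H$, where

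$$B=-\mathrm d^{20}Q(\theta^\infty|\theta^\infty),\qquad H=-\mathrm d^2L(\theta^\infty). \tag{3}$$

Consider $m$ Dirichlet observations with independent gamma variables as complete data, and let TG be the trigamma function. Then $B$ is diagonal with entries $m\,\mathrm{TG}(\theta_i^\infty)$, and every entry of $B-H$ equals $m\,\mathrm{TG}(\sum_i\theta_i^\infty)$. Hence $I-B^{-1}H$ has rank 1, with non-zero eigenvalue

$$\mathrm{TG}\Big(\sum_i\theta_i^\infty\Big)\sum_i\frac{1}{\mathrm{TG}(\theta_i^\infty)}.$$

At the estimate $(3.22, 20.38, 21.69)^*$ reported by Lange (1995), this is about 0.98, in keeping with the slow convergence that he observed.

### 2.2. *Surrogate without Mixed Derivatives*

The theory applies to any pair $L$ and $Q$ obeying inequality (1) and the conditions of Section 3, whether or not it arises from missing data. On the real line take

$$L(\theta)=-\tfrac12\theta^2,\qquad Q(\theta|\phi)=L(\theta)-\tfrac12a(\phi)(\theta-\phi)^2,$$

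where $a$ is positive, continuous and nowhere differentiable. The map $F(\theta)=\theta a(\theta)/\{1+a(\theta)\}$ is differentiable only at 0. Arguments requiring a continuously differentiable EM map therefore do not apply, whereas proposition 2 gives the rate $a(0)/\{1+a(0)\}$.

## 3. LOCAL CONVERGENCE OF ALGORITHMS

We adopt the assumptions of Lange (1995), omitting upper compactness until Section 4. The parameter domain $U\subset\mathbb R^k$ is open and convex, and $L$ is twice continuously differentiable. The functions $Q$, $\mathrm d^{10}Q$ and $\mathrm d^{20}Q$ are continuous on $U\times U$, and $\mathrm d^{20}Q$ is everywhere negative definite.

By inequality (1), the function $L(\cdot)-Q(\cdot|\theta)$ has a minimum at $\theta$. The first- and second-order conditions for this minimum are

$$\mathrm d^{10}Q(\theta|\theta)=\mathrm dL(\theta),\qquad \mathrm d^{20}Q(\theta|\theta)\leq \mathrm d^2L(\theta), \tag{4}$$

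where symmetric matrices are ordered by their quadratic forms.

Fix a stationary point $\theta^\infty$ of $L$, define $B$ and $H$ by equation (3), and put $\|v\|=(v^*Bv)^{1/2}$. Both maximization and Newton's method commute with affine changes of parameters. In the proofs of this section we may therefore take $B^{1/2}(\theta-\theta^\infty)$ as the parameter, which replaces $B^{-1}H$ by a similar matrix. The norm becomes Euclidean, and

$$\theta^\infty=0,\qquad B=I,\qquad H\leq I,$$

the last relation coming from expression (4). We abbreviate $\mathrm dL(\theta)$ to $g$. All order symbols refer to $\theta\to\theta^\infty$, and in this limit $g\to0$.

*Proposition 1.* Near any stationary point $\theta^\infty$ the EM map $F$ is well defined, and both $T=F$ and $T=M$ satisfy

$$T(\theta)=\theta+B^{-1}\mathrm dL(\theta)+o(\|\mathrm dL(\theta)\|).$$

*Proof.* For $M$ this follows from equation (2), because $-\mathrm d^{20}Q(\theta|\theta)\to I$.

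For $F$, consider the closed ball of radius $2\|g\|$ about $\theta$. When $\theta$ is near 0, this ball lies in $U$, and $\mathrm d^{20}Q(\cdot|\theta)\leq-\frac12I$ on it. Along any ray from $\theta$, the slope of $Q(\cdot|\theta)$ starts at no more than $\|g\|$ and, within the ball, falls at rate at least $\frac12$. The slope is thus non-positive at the boundary of the ball, and concavity keeps it so beyond.

Hence the maximum of $Q(\cdot|\theta)$ over the ball is its maximum over $U$. By strict concavity it is attained at a unique point $F(\theta)=\theta+s$. Now $\|s\|\leq2\|g\|$, and

$$0=\mathrm d^{10}Q(\theta+s|\theta)=g+\int_0^1\mathrm d^{20}Q(\theta+\alpha s|\theta)\,s\,\mathrm d\alpha=g-s+o(\|g\|).\qquad\square$$

Lange also allows the step to be multiplied by a constant $t>0$. For either algorithm put $T_t(\theta)=\theta+t\{T(\theta)-\theta\}$, so that $T_1=T$. In our coordinates proposition 1 reads

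$$T_t(\theta)=\theta+tg+o(\|g\|). \tag{5}$$

In particular, $T_t(\theta)\in U$ for $\theta$ near 0. The main theorem is the case $t=1$ of the next result.

*Proposition 2.* Let $\theta^\infty$ be a local maximum with $\mathrm d^2L(\theta^\infty)$ negative definite. For both $T=F$ and $T=M$, the map $T_t$ has differential $J=I-tB^{-1}H$ at $\theta^\infty$. The eigenvalues of $J$ lie in $[1-t,1)$, so its spectral radius $\rho$ is less than 1 when $0<t<2$. Whenever $\rho<1$, every sequence $\theta^{n+1}=T_t(\theta^n)$ started sufficiently near $\theta^\infty$ converges to it, and

$$\limsup_{n\to\infty}\|\theta^n-\theta^\infty\|^{1/n}\leq\rho. \tag{6}$$

Moreover, every neighbourhood of $\theta^\infty$ then contains a non-empty open set of starting points from which $\|\theta^n-\theta^\infty\|^{1/n}\to\rho$ for both algorithms.

*Proof.* Substituting $g=-H\theta+o(\|\theta\|)$ in equation (5) gives

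$$T_t(\theta)=J\theta+o(\|\theta\|),\qquad J=I-tH.$$

The eigenvalues of $H$ lie in $(0,1]$, so those of $J$ lie in $[1-t,1)$. Because $J$ is symmetric,

$$\|T_t(\theta)\|\leq\{\rho+o(1)\}\|\theta\|.$$

If $\rho<1$, iterates started in a small ball about 0 therefore stay in it, converge to 0 and satisfy inequality (6).

To see that the rate is attained, we may assume that $\rho>0$. Write $\theta=u+v$, where $u$ is the orthogonal projection of $\theta$ on the span of the eigenvectors of $J$ with eigenvalues $\pm\rho$. Then $\|Ju\|=\rho\|u\|$ and $\|Jv\|\leq\sigma\|v\|$ for a constant $\sigma\in[0,\rho)$. On the open cone $\|v\|<\|u\|$ we have $\|u\|\leq\|\theta\|\leq2\|u\|$, so the corresponding components of $T_t(\theta)$ satisfy

$$\|u'\|=\{\rho+o(1)\}\|u\|,\qquad \|v'\|\leq\{\sigma+o(1)\}\|u\|.$$

Iterates started in the cone near 0 thus remain in it. For them $\|u^{n+1}\|/\|u^n\|\to\rho$, and consequently $\|\theta^n\|^{1/n}\to\rho$. $\square$

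The cone argument is a standard device from the study of dynamical systems. For a general theorem identifying the worst case rate with a spectral radius, see Ortega and Rheinboldt (1970).

The next result contains Lange's proposition 2. Like his proof, ours is a Taylor expansion, and it permits $\theta^\infty$ to be degenerate or a saddlepoint.

*Proposition 3.* Let $0<t<2$, and let $T$ be $F$ or $M$. For each stationary point $\theta^\infty$ there is a constant $c>0$ such that, for all $\theta$ near $\theta^\infty$,

$$L\{T_t(\theta)\}-L(\theta)\geq c\,\|\mathrm dL(\theta)\|^2. \tag{7}$$

In particular, if a sequence $\theta^{n+1}=M_t(\theta^n)$ has a limit in $U$, then for every large $n$ either $\theta^n$ equals that limit or $L(\theta^{n+1})>L(\theta^n)$.

*Proof.* By equation (5) the step is $s=tg+o(\|g\|)$. Since $H\leq I$,

$$L(\theta+s)-L(\theta)=g^*s-\tfrac12s^*Hs+o(\|s\|^2)\geq\{t-\tfrac12t^2+o(1)\}\|g\|^2,$$

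and $t-\frac12t^2>0$. For the last assertion, the limit is a fixed point of the continuous map $M_t$ and hence stationary. Inequality (7) then gives a strict increase for large $n$ unless $\mathrm dL(\theta^n)=0$. In that event the sequence is constant from $\theta^n$ onwards. $\square$

The summary of Lange (1995) speaks of any strict local maximum, although his proposition 1 assumes a negative definite Hessian. The usual capture argument for gradient methods (Bertsekas, 1999) shows exactly when attraction survives without that assumption.

*Proposition 4.* Let $0<t<2$, and let $T$ be $F$ or $M$. A strict local maximum locally attracts $T_t$ if and only if it is an isolated stationary point.

*Proof.* Isolation is necessary because every stationary point is fixed by $T_t$. Conversely, choose a closed ball $V$ about the maximum 0 on which inequality (7) holds and in which 0 is the only maximum point and the only stationary point. The compact neighbourhoods $W=\{\theta\in V:L(\theta)\geq L(0)-\epsilon\}$ shrink to 0 as $\epsilon\downarrow0$. For small $\epsilon$, equation (5) gives $T_t(W)\subset V$, and inequality (7) then gives $T_t(W)\subset W$. For iterates in $W$, summing inequality (7) shows that $\mathrm dL(\theta^n)\to0$. Their only limit point is therefore 0. $\square$

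## 4. GLOBAL CONVERGENCE OF ALGORITHMS

Suppose now that $L$ is upper compact, meaning that every set $\{\theta\in U:L(\theta)\geq c\}$ is compact. Lange's global theorem, his proposition 6, applies to two kinds of map $A:U\to U$.

(a) *Continuous generalized EM algorithms.* Here $A$ is continuous, $L\{A(\theta)\}\geq L(\theta)$ with equality only at fixed points, and the fixed points are stationary. In this case we need only that $U$ is open and $L$ is differentiable.

(b) *The EM gradient algorithm with a limited line search.* Under the assumptions of Section 3, put $p(\theta)=M(\theta)-\theta$. Then $A(\theta)$ maximizes $Q(\cdot|\theta)$ among the points $\theta+\alpha p(\theta)$ of $U$ with $0\leq\alpha\leq1$.

In case (b), inequality (1) allows the search to be restricted to the compact set where $L\geq L(\theta)$. Thus $A(\theta)$ exists and does not lower $L$. It is unique by strict concavity.

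The original proof shows that map (b) is continuous and then, following Meyer (1976), that the limit points of the iterates form a connected set. Both steps can be avoided. We use instead the argument for isolated limit points found in Moré and Sorensen (1983), which is short enough to give in full.

*Proposition 5.* If $L$ is upper compact and its stationary points are isolated, then in both cases every sequence $\theta^{n+1}=A(\theta^n)$ converges to a stationary point.

*Proof.* The iterates lie in the compact set where $L\geq L(\theta^1)$, so the non-negative gains $\Delta_n=L(\theta^{n+1})-L(\theta^n)$ tend to 0. We claim that, if $\theta^n\to\phi$ along a subsequence, then $\phi$ is stationary and $\theta^{n+1}\to\phi$ along the same subsequence.

In case (a), continuity gives $\theta^{n+1}\to A(\phi)$ and $L\{A(\phi)\}=L(\phi)$. Hence $A(\phi)=\phi$, and the claim follows.

In case (b), fix a small $\alpha>0$. Far enough along the subsequence, $\theta^n+\alpha p(\theta^n)$ is a candidate in the line search, so inequality (1) gives

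$$\Delta_n\geq Q\{\theta^n+\alpha p(\theta^n)|\theta^n\}-Q(\theta^n|\theta^n).$$

Pass to the limit in $n$, divide by $\alpha$ and let $\alpha\downarrow0$. This yields

$$0\geq \mathrm dL(\phi)^*p(\phi)=-\mathrm dL(\phi)^*\,\mathrm d^{20}Q(\phi|\phi)^{-1}\,\mathrm dL(\phi),$$

which forces $\mathrm dL(\phi)=0$. Then $\|\theta^{n+1}-\theta^n\|\leq\|p(\theta^n)\|\to0$ along the subsequence, proving the claim.

Now take a limit point $\phi$ and a closed ball $V\subset U$ about it containing no other stationary point. The iterates lying in $V$ form a subsequence whose only possible limit point is $\phi$, so they converge to $\phi$. By the claim their successors do too. Hence every sufficiently late iterate in $V$ is followed by another in $V$. The whole sequence therefore eventually lies in $V$ and converges to $\phi$. $\square$

## 5. DISCUSSION

Three choices shorten the theory. Estimating the EM step with the right argument of $Q$ fixed removes the implicit differentiation of $F$, and the same estimate makes a separate differentiation of $M$ unnecessary. Normalizing $B$ makes the common differential symmetric, so that its spectral radius is its norm and Ostrowski's attraction theorem reduces to one inequality. Finally, following the iterates near a single limit point removes the need for continuity of the line search map and for connectedness of the limit set.

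The conclusions have the same natural limits as the original ones. The common rate in proposition 2 is a worst case rate, and exceptional starting points may give faster convergence for one algorithm than for the other. Proposition 4 asserts no rate at a degenerate maximum, and the limit in proposition 5 need not be a maximum. Estimates on the boundary of the parameter domain, where relations (4) can fail, require a separate analysis.
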